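# Local Calibration Across Bandwidths: A Critical Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum local calibration error (MLCE) of Luo et al. (2022) is the worst gap between confidence and accuracy over kernel neighborhoods of the data. A smaller bandwidth is meant to give a stricter requirement. We ask whether it does: must a classifier with small MLCE at bandwidth $\gamma$ have small MLCE at a larger bandwidth $\kappa\gamma$? For the Laplacian kernel on $d\ge2$ features, the answer changes at the ratio $\kappa_d=1/\sin(\pi/2d)$, up to a relative error of $2\cdot5^{-d}$. Above this ratio, an error of $\epsilon$ at bandwidth $\gamma$ forces an error of $O(\sqrt\epsilon)$ at bandwidth $\kappa\gamma$ for every distribution, and the square root is optimal. Below it, the first error can tend to zero while the second stays bounded away from zero, in some regimes close to one. The threshold disappears for one-dimensional features, for the average local error, and when the maximum is taken over the whole feature space.

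## 1 Introduction

A classifier that is calibrated on a population can be overconfident for one group and underconfident for another. Local calibration metrics detect this by comparing confidence with accuracy among similar inputs. A kernel bandwidth decides which inputs count as similar, and two users may reasonably choose differently. For example, a developer may certify a model on narrow neighborhoods, and an auditor may later test it on wider ones.

One would expect the developer's certificate to imply the auditor's. Luo et al. (2022) present the bandwidth as an interpolation from individual to global calibration. They also observe that recalibrating at one bandwidth lowers the MLCE at many others. To our knowledge, however, no theorem compares the MLCE at two finite bandwidths.

In this work, we show that the certificate transfers only if the auditor's neighborhoods are wider by a sufficient factor. The factor is about $\sqrt2$ for planar features, about $2$ in three dimensions, and about $2d/\pi$ in high dimension. Thus, in the worst case, it is the nearby bandwidths about which a small MLCE gives no guarantee.

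Our contributions are the following. (1) We prove a distribution-free square-root bound above the critical ratio, with a matching lower bound. (2) We show that no bound tending to zero exists below it, apart from an undecided window whose relative width is exponentially small in $d$. (3) We identify variants of the metric that transfer at every ratio.

## 2 Background and Related Work

### 2.1 Local Calibration Metrics

An *instance* consists of a distribution of $(X,Y)$ on $\mathcal X\times\mathcal Y$, a classifier $f$ with confidence $\hat p:\mathcal X\to[0,1]$, and a feature map $\phi:\mathcal X\to\mathbb R^d$. Fix a finite partition of $[0,1]$ into bins, and let $B(x)$ be the bin containing $\hat p(x)$. We use the kernel and local calibration error of Luo et al. (2022):

$$k_\gamma(x,x')=\exp\Big(-\frac{\|\phi(x)-\phi(x')\|_1}{d\gamma}\Big),$$

$$\mathrm{LCE}_\gamma(x)=\frac{\big|\mathbb E\big[(\hat p(X)-\mathbf 1[f(X)=Y])\,k_\gamma(x,X)\,\mathbf 1[\hat p(X)\in B(x)]\big]\big|}{\mathbb E\big[k_\gamma(x,X)\,\mathbf 1[\hat p(X)\in B(x)]\big]}.\tag{1}$$

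Let $\mathrm{MLCE}_\gamma$ be the essential supremum of $\mathrm{LCE}_\gamma(X)$. For a dataset, this is the maximum over the data points. Theorems 1–3 also hold if the supremum is taken over all of $\mathcal X$.

We call the essential infimum of the denominator of (1) the *kernel mass*. It corresponds to the parameter $\alpha$ in the $\widetilde O(d/\alpha^4\epsilon^2)$ sample bound of Luo et al.

### 2.2 Existing Results on the Bandwidth

Luo et al. prove that, for a fixed dataset, the MLCE tends to the global maximum calibration error as $\gamma\to\infty$. Barbera et al. (2026) extend the metric to multiclass predictions. They bound several calibration errors for predictors that are pointwise close to a consistent kernel estimate. Neither work compares the MLCE at two given bandwidths.

The closest result is that of Błasiok and Nakkiran (2024), whose smooth calibration error is nonincreasing in the bandwidth. Their metric integrates an unnormalized smoothed residual over all confidence values. The MLCE is normalized locally and is evaluated only where there are data, so their monotonicity does not carry over.

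### 2.3 Kernel Interpolation and Weighted Estimates

Our methods come from analysis. Conjugating an operator by an exponential weight goes back to Combes and Thomas (1973) and Agmon (1982). Maz'ya (2002) uses weighted positivity for higher-order operators. Exponential localization of Sobolev-type kernel interpolants is known for quasi-uniform points and lattices (Hangelbroek et al., 2010; Bejancu, 2020b). We need an explicit and nearly optimal rate for arbitrary sets.

Our counterexamples are relatives of the exponentially growing splines that vanish at all their knots (de Boor, 1976). We construct them by the classical Wiener–Hopf factorization, which Bejancu (2020a) applies to kernel interpolation on half-lattices. We also use the self-decomposability of the Laplace law (Kotz et al., 2001) and a cube argument familiar from kernel regression (Spiegelman and Sacks, 1980).

## 3 The Critical Bandwidth Ratio

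For $\kappa>1$, define

$$\Omega_d(\kappa,\epsilon)=\sup\{\mathrm{MLCE}_{\kappa\gamma}:\ \mathrm{MLCE}_\gamma\le\epsilon\},$$

where the supremum is over all instances with $d$ features. By rescaling and padding the features, $\Omega_d$ is independent of $\gamma$ and nondecreasing in $d$. We say that local calibration *transfers* at ratio $\kappa$ if $\Omega_d(\kappa,\epsilon)\to0$ as $\epsilon\to0$. Put

$$\kappa_d=\frac1{\sin(\pi/2d)},\qquad \underline\kappa_2=1.38,\qquad \underline\kappa_d=\frac{\kappa_d}{1+2\cdot5^{-d}}\quad(d\ge3).$$

Table 1 evaluates our results in the feature dimensions used by Luo et al.

| Features | $d$ | Transfer fails | Transfer holds |
|---|---|---|---|
| t-SNE | 2 | $1<\kappa<1.38$ | $\kappa>\sqrt2$ |
| t-SNE | 3 | $1<\kappa<1.96$ | $\kappa>2$ |
| PCA | 20 | $1<\kappa<12.74$ | $\kappa>12.75$ |
| PCA | 50 | $1<\kappa<31.83$ | $\kappa>31.84$ |

*Table 1: Consequences of Theorems 1 and 2.*

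### 3.1 Above the Critical Ratio

**Theorem 1.** *Let $d\ge2$ and $\kappa>\kappa_d$. Choose $0<\theta<\pi/2d$ with $\lambda:=\sin\theta>1/\kappa$. Then for every $\epsilon>0$,*

$$\frac12\tanh\frac{\sqrt{(2d-3)\epsilon}}{\kappa}\ \le\ \Omega_d(\kappa,\epsilon)\ \le\ \Big(\frac{\lambda(\kappa^2-1)}{\lambda^2\kappa^2-1}\Big)^d\sqrt{\frac{\epsilon}{\cos d\theta}}.$$

*In particular, $\Omega_d(\kappa,\epsilon)=\Theta(\sqrt\epsilon)$ as $\epsilon\to0$.*

The bound does not depend on the kernel mass, the spread of the features, or the number of bins. It rests on the following inequality (proof in Appendix B). For a signed measure $\nu$ on $\mathbb R^d$, write

$$K_a\nu(z)=\int e^{-a\|z-y\|_1}\,d\nu(y).$$

**Lemma 1.** *Let $0<\theta<\pi/2d$ and $\lambda=\sin\theta$. For every finite signed measure $\nu$ and every $z\in\mathbb R^d$,*

$$\cos(d\theta)\,\big(K_1\nu(z)\big)^2\le\int e^{-2\lambda\|y-z\|_1}K_1\nu(y)\,d\nu(y).$$

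The right side involves the smoothed residual $K_1\nu$ only on the data, while the left side controls it everywhere. Each coordinate of the weight turns the numerical range of the kernel by an angle of at most $\theta$. The $d$ angles add, and positivity survives until they reach $\pi/2$. This is the origin of $\kappa_d$.

### 3.2 Below the Critical Ratio

**Theorem 2.** *Let $d\ge2$ and $1<\kappa<\underline\kappa_d$. There is $c=c(d,\kappa)>0$ such that, for every sufficiently small $\alpha>0$, some instance has kernel mass at least $\alpha$ at bandwidth $\gamma$ and satisfies*

$$\mathrm{MLCE}_\gamma\le\alpha^{1-\kappa/\underline\kappa_d},\qquad \mathrm{MLCE}_{\kappa\gamma}\ge c.$$

*In particular, local calibration does not transfer at ratio $\kappa$.*

The construction places overconfident and underconfident inputs on parallel hyperplanes whose masses grow exponentially. At bandwidth $\gamma$, their errors cancel on every hyperplane. At bandwidth $\kappa\gamma$, they do not. The kernel mass is only polynomially small in the certified error.

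The failure can be nearly total.

**Theorem 3.** *For every $\epsilon>0$ and $\kappa>1$:*

*(a) if $d\ge2$, then $\Omega_d(\kappa,\epsilon)\ge1-9\sqrt{\kappa-1}$;*

*(b) if $d\ge C_0\kappa^2$, for an absolute constant $C_0$, then $\Omega_d(\kappa,\epsilon)\ge1-5e^{-d/(4\kappa^2)}$.*

All our examples have compact support. On an i.i.d. sample from one of them, the numerator and denominator of (1) converge uniformly, and the sample becomes dense in the support. Both empirical MLCEs therefore converge almost surely, so the same behavior occurs on finite datasets.

## 4 Guarantees at Every Ratio

Let $\mathrm{MLCE}^+_\gamma$ be the supremum of (1) when $B(x)$ ranges over all bins of positive probability and $\phi(x)$ ranges independently over all of $\mathbb R^d$. Let $\overline{\mathrm{LCE}}_\gamma=\mathbb E[\mathrm{LCE}_\gamma(X)]$.

**Proposition 4.** *The following hold for every instance.*

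*(a) If $d=1$, then $\mathrm{MLCE}_\gamma=\mathrm{MLCE}^+_\gamma$.*

*(b) In every dimension, $\mathrm{MLCE}^+_\gamma$ is nonincreasing in $\gamma$. For a dataset of size $N$, it is attained on the grid of at most $N^d$ points formed from the observed feature coordinates.*

*(c) For every $\kappa>0$, we have $\overline{\mathrm{LCE}}_{\kappa\gamma}\le C(d,\kappa)\,(\overline{\mathrm{LCE}}_\gamma)^{1/2}$.*

*(d) If $1<\kappa\le\kappa_d$, $\beta>1-\kappa/\kappa_d$, and the kernel mass at bandwidth $\gamma$ is at least $\alpha$, then*
$$\mathrm{MLCE}_{\kappa\gamma}\le C(d,\kappa,\beta)\,\alpha^{-\beta}\sqrt{\mathrm{MLCE}_\gamma}.$$

Part (b) gives a remedy for low-dimensional features. A certificate computed on the coordinate grid remains valid, without loss, at every larger bandwidth.

## 5 Conclusion

For $d\ge2$, a small MLCE controls the MLCE at a larger bandwidth only once the ratio of the two exceeds about $1/\sin(\pi/2d)$. The optimal loss is then a square root.

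We have not decided the window $\underline\kappa_d\le\kappa\le\kappa_d$. The exponents of $\alpha$ implied by Theorem 2 and Proposition 4(d) differ by a factor of about two. We also have not optimized the constant in Theorem 1, which grows rapidly with $d$. Finally, these are worst-case results, and they leave open how closely learned features approach the worst case.

## Appendix A: Reduction to Measures

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $D_R=\{y:\|y\|\le R\}$, and $a=1/\kappa$.

Fix a bin $B$ of positive probability, and put $Z=\phi(X)/(d\gamma)$. Define

$$\mu(E)=\Pr[Z\in E,\ \hat p(X)\in B],$$
$$\nu(E)=\mathbb E\big[(\hat p(X)-\mathbf 1[f(X)=Y])\,\mathbf 1[Z\in E,\ \hat p(X)\in B]\big].$$

Then $|\nu|\le\mu$. Within this bin, the LCE is $|K_1\nu|/K_1\mu$ at bandwidth $\gamma$ and $|K_a\nu|/K_a\mu$ at bandwidth $\kappa\gamma$. These ratios are continuous, so their essential suprema are their suprema on $\operatorname{supp}\mu$.

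Conversely, call a pair $(\mu,\nu)$ *admissible* if $-(1-p)\mu\le\nu\le p\mu$ for some $p\in(0,1)$. Every admissible pair with $\mu$ finite and nonzero gives an instance with the same ratios. Take $\mathcal X=\operatorname{supp}\mu$ and

$$X\sim\frac{\mu}{\mu(\mathbb R^d)},\quad \phi(x)=d\gamma x,\quad f\equiv1,\quad \hat p\equiv p,\quad \Pr[Y=1\mid X]=p-\frac{d\nu}{d\mu}(X).$$

Let $e_a(t)=e^{-a|t|}$, whose Fourier transform is $2a/(a^2+\xi^2)$. The measure

$$\rho_a=a\delta_0+\tfrac12(1-a^2)e_a(t)\,dt$$

has Fourier transform $a(1+\xi^2)/(a^2+\xi^2)$ and is positive when $a\le1$. Partial fractions give, for $\lambda\ne a$,

$$\rho_a*e_\lambda=\frac{\lambda(1-a^2)e_a-a(1-\lambda^2)e_\lambda}{\lambda^2-a^2}.\tag{2}$$

In particular, $\rho_a*e_1=e_a$, so

$$K_a\nu=\rho_a^{\otimes d}*K_1\nu.\tag{3}$$

## Appendix B: Proof of Lemma 1

Translate so that $z=0$. Both sides are integrals of bounded continuous functions against $\nu\otimes\nu$. By discretizing and using dominated convergence, we may assume that $\nu$ is supported on $S^d$ for a finite set $S\subset\mathbb R$.

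Let $\omega(t)=e^{-\lambda|t|}$. For $s,t\in S$, define $M_{st}=\omega(s)^2e^{-|s-t|}$ and $v_s=e^{-|s|}$. We must prove

$$\nu^\top M^{\otimes d}\nu\ge\cos(d\theta)\,(\nu^\top v^{\otimes d})^2.$$

**Step 1: one coordinate.** For $g\in\mathbb R^S$, let $u_g(t)=\sum_sg_se^{-|t-s|}$. Since $u_h-u_h''=2\sum_sh_s\delta_s$, integration by parts gives

$$h^\top Mg=\frac12\int\big(\omega^2u_gu_h+(\omega^2u_g)'u_h'\big).$$

Put $U=\omega u_g$ and $V=\omega u_h$. Almost everywhere,

$$(\omega^2u_g)'=\omega\,(U'-\lambda\operatorname{sgn}(t)U),\qquad \omega u_h'=V'+\lambda\operatorname{sgn}(t)V.$$

Hence

$$h^\top Mg=\frac12\int(\cos^2\theta\,UV+U'V')+\frac{\sin\theta}2\int\operatorname{sgn}(t)(U'V-UV').$$

Write the first term as $h^\top Hg$. The matrix $H$ is symmetric and positive definite. The second term is skew-symmetric in $(g,h)$. By Cauchy–Schwarz, its absolute value is at most $\tan\theta\,(g^\top Hg)^{1/2}(h^\top Hh)^{1/2}$. Therefore

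$$M=H^{1/2}(I+J)H^{1/2},\qquad J^\top=-J,\qquad\|J\|_{\rm op}\le\tan\theta.$$

Also,

$$(v^\top g)^2=U(0)^2\le\int|UU'|\le\frac{g^\top Hg}{\cos\theta},$$

so $H\succeq\cos\theta\,vv^\top$.

**Step 2: tensorization.** The matrix $(I+J)^{\otimes d}$ is normal. Its eigenvalues have the form $\prod_{j=1}^d(1+it_j)$ with real $|t_j|\le\tan\theta$.

The real part of this product is affine in each $t_j$, so its minimum over the cube occurs when every $t_j=\pm\tan\theta$. There it equals $\cos(m\theta)/\cos^d\theta$ for some integer $|m|\le d$. Thus

$$\nu^\top M^{\otimes d}\nu\ge\frac{\cos d\theta}{\cos^d\theta}\,\nu^\top H^{\otimes d}\nu\ge\cos(d\theta)\,(\nu^\top v^{\otimes d})^2.\qquad\blacksquare$$

## Appendix C: Proofs of the Upper Bounds

Fix a bin, and let $r=|K_1\nu|/K_1\mu$. Take $\theta$ and $\lambda$ as in Lemma 1. Since $\lambda<1$, the triangle inequality gives

$$e^{-\lambda\|y-z\|}K_1\mu(y)\le K_\lambda\mu(z).$$

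Combining this with Lemma 1 and $|\nu|\le\mu$, we obtain, on all of $\mathbb R^d$,

$$|K_1\nu|\le\frac{F}{\sqrt{\cos d\theta}},\qquad F:=\sqrt{K_\lambda\mu\cdot K_\lambda(r\mu)}.\tag{4}$$

If $\mathrm{MLCE}_\gamma\le\epsilon$, then $F\le\sqrt\epsilon\,K_\lambda\mu$.

### C.1 Upper Bound in Theorem 1

Here $a<\lambda<1$, so (2) gives

$$0\le\rho_a*e_\lambda\le\frac{\lambda(1-a^2)}{\lambda^2-a^2}\,e_a.$$

Convolving (4) with the positive measure $\rho_a^{\otimes d}$ and using (3) yields

$$|K_a\nu|\le\Big(\frac{\lambda(1-a^2)}{\lambda^2-a^2}\Big)^d\sqrt{\frac\epsilon{\cos d\theta}}\ K_a\mu$$

on all of $\mathbb R^d$. Substituting $a=1/\kappa$ gives the claim. $\blacksquare$

### C.2 Proof of Proposition 4

**(a)** Let $\epsilon=\sup_{\operatorname{supp}\mu}r$. Each function $u=\epsilon K_1\mu\pm K_1\nu$ is nonnegative on $\operatorname{supp}\mu$, vanishes at infinity, and satisfies $u''=u$ off the support. At a negative minimum we would have $u''<0$, which is impossible. Hence $r\le\epsilon$ everywhere.

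**(b)** If $|K_1\nu|\le\epsilon K_1\mu$ everywhere and $a<1$, then (3) gives $|K_a\nu|\le\epsilon K_a\mu$ everywhere. For the grid statement, fix all but one coordinate of the query. The ratio is then a one-dimensional LCE for measures supported on the observed values of the remaining coordinate. By (a), we can move that coordinate to an observed value without decreasing the ratio. Repeat for each coordinate.

**(c)** Choose $0<\lambda<\min\{a,1/\kappa_d\}$. We have $F(z-y)\le e^{\lambda\|y\|}F(z)$ and $\int e^{\lambda|t|}\,d|\rho_a|<\infty$. So (3) and (4) give

$$|K_a\nu|\le CF.\tag{5}$$

Partition $\mathbb R^d$ into unit cubes. On a cube $E$, we have $K_a\mu\ge e^{-ad}\mu(E)$ and $\sup_EF\le e^{\lambda d}\int_EF\,dz$. Summing over cubes and applying Cauchy–Schwarz,

$$\int\frac{|K_a\nu|}{K_a\mu}\,d\mu\le C'\int F\,dz\le C'(2/\lambda)^d\Big(\mu(\mathbb R^d)\int r\,d\mu\Big)^{1/2}.$$

Now sum over bins and apply Cauchy–Schwarz again.

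**(d)** Choose $0<\lambda<1/\kappa_d\le a$ with $1-\lambda/a\le\beta$. Since $\mu(\mathbb R^d)\le1$, Hölder's inequality gives $K_\lambda\mu\le(K_a\mu)^{\lambda/a}$. On the support, $K_a\mu\ge K_1\mu\ge\alpha$. With $\epsilon=\mathrm{MLCE}_\gamma$, inequality (5) therefore gives

$$|K_a\nu|/K_a\mu\le C\sqrt\epsilon\,\alpha^{-(1-\lambda/a)}\le C\sqrt\epsilon\,\alpha^{-\beta}.\qquad\blacksquare$$

## Appendix D: Constructions for the Lower Bounds

From now on, $d\ge2$ and $0<a<1$.

### D.1 Truncation

Our examples are easiest to describe with infinite measures. The next lemma converts them into instances.

**Lemma 2.** *Let $0<b<b'<a$ and $\epsilon\ge0$. Let $(\mu,\nu)$ be admissible, with $\mu(D_R)=O(e^{bR})$ and $|K_1\nu|\le\epsilon K_1\mu$ on $\operatorname{supp}\mu$. Fix $z\in\operatorname{supp}\mu$. There are compactly supported instances, indexed by $R$, with*

$$\mathrm{MLCE}_\gamma\le\max\{\epsilon,O(e^{-(b'-b)R})\},\qquad\liminf_{R\to\infty}\mathrm{MLCE}_{\kappa\gamma}\ge\frac{|K_a\nu(z)|}{K_a\mu(z)}.$$

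*If also $\inf_{x\in\operatorname{supp}\mu}\mu(x+D_1)>0$, their kernel mass is at least $e^{-aR}$ for large $R$.*

*Proof.* Let $\chi_R$ be $e^{b'R}$ times Lebesgue measure on the shell $\{R\le\|y\|\le R+2\}$. Use the admissible pair

$$\mu_R=\mu|_{D_R}+\chi_R,\qquad\nu_R=\nu|_{D_R}.$$

The shell contains the unit ball centered at $(R+1)x/\|x\|$, with any direction allowed if $x=0$. Hence, for a constant $c>0$,

$$K_1\chi_R(x)\ge c\,e^{b'R}e^{-(R-\|x\|)_+}\qquad(x\in D_{R+2}).\tag{6}$$

For $x\in\operatorname{supp}\mu\cap D_R$, the discarded mass contributes

$$\tau(x):=K_1(\mu|_{D_R^c})(x)\le e^{\|x\|}\int_{D_R^c}e^{-\|y\|}\,d\mu(y)=O(e^{bR}e^{\|x\|-R}).$$

At such points,

$$|K_1\nu_R(x)|\le\epsilon K_1(\mu|_{D_R})(x)+(1+\epsilon)\tau(x).$$

On the shell, $|K_1\nu_R|\le\mu(D_R)=O(e^{bR})$. Comparing both bounds with (6) proves the first claim.

The second claim follows from dominated convergence and $K_a\chi_R(z)=O(R^de^{(b'-a)R})\to0$.

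Under the last hypothesis, $K_1\mu_R$ is bounded below by a positive constant on $\operatorname{supp}\mu_R$. For $\|x\|\le R-1$ this follows from the hypothesis, and otherwise from (6). The total mass of $\mu_R$ is $o(e^{aR})$, so normalizing gives the kernel mass bound. $\blacksquare$

### D.2 Parallel Hyperplanes

Write $\Sigma(z)=z_1+\dots+z_d$. Let $\eta_t$ be the measure on $\{\Sigma=t\}$ that projects to Lebesgue measure on the first $d-1$ coordinates. With $G=e_1^{*d}$, a change of variables gives

$$K_a\eta_t(z)=a^{1-d}G\big(a(\Sigma(z)-t)\big),\qquad\widehat G(\xi)=\frac{2^d}{(1+\xi^2)^d}.\tag{7}$$

The first formula also holds for $a=1$. The function $2^{-d}G$ is the density of a difference of two independent $\mathrm{Gamma}(d,1)$ variables. Thus $G(t)=P(|t|)e^{-|t|}$, where

$$P(t)=\frac{2^d}{((d-1)!)^2}\int_0^\infty u^{d-1}(u+t)^{d-1}e^{-2u}\,du$$

is a polynomial of degree $d-1$ with positive coefficients. For $d=2$, it is $P(t)=1+t$.

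**Lemma 3.** *Let $T,\epsilon>0$ and $0<\lambda<a$. Suppose that $\mu=\sum_{j\ge0}m_j\eta_{jT}$ and $\nu=\sum_{j\ge0}c_j\eta_{jT}$ are admissible, with $m_0>0$ and $m_j=O(e^{\lambda Tj})$. If $|K_1\nu|\le\epsilon K_1\mu$ on $\operatorname{supp}\mu$, then*

$$\Omega_d(\kappa,\epsilon)\ge\frac{\big|\sum_jc_je^{-aTj}\big|}{\sum_jm_je^{-aTj}}.$$

*Proof.* We have $\mu(D_R)=O(e^{bR})$ for every $b>\lambda$. Choose $z$ with $\Sigma(z)=-L$, where $L\ge1$, and add to $\mu$ an atom at $z$ of mass $K_1\mu(z)/\epsilon$. The new pair satisfies the hypotheses of Lemma 2. Hence

$$\Omega_d(\kappa,\epsilon)\ge\frac{|K_a\nu(z)|}{K_a\mu(z)+K_1\mu(z)/\epsilon}.$$

Divide the numerator and denominator by $a^{1-d}G(aL)$, and let $L\to\infty$. The ratio $G(a(L+jT))/G(aL)$ tends to $e^{-aTj}$ and is at most $(1+jT)^{d-1}e^{-aTj}$. Similarly, $K_1\mu(z)=O(G(L))=o(G(aL))$. Dominated convergence completes the proof. $\blacksquare$

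### D.3 Exact Cancellation

For a spacing $T>0$, define

$$\sigma(w)=\sum_{j\in\mathbb Z}G(jT)w^j,\qquad e^{-T}<|w|<e^T.$$

Then $\sigma(w)=\sigma(1/w)$. Poisson summation gives

$$\sigma(e^{-iT\zeta})=\frac1T\sum_{m\in\mathbb Z}\widehat G\Big(\zeta+\frac{2\pi m}T\Big),\qquad|\operatorname{Im}\zeta|<1.\tag{8}$$

In particular, $\sigma>0$ on the unit circle.

**Lemma 4.** *Suppose $\sigma(-e^{-\lambda T})=0$ for some $0<\lambda<a$. Then there are real numbers $c_j$ and a constant $A$ with the following properties, where $\nu=\sum_{j\ge0}c_j\eta_{jT}$.*

1. *$c_0=1$, $|c_j|\le Ae^{\lambda Tj}$, and $|c_j|\to\infty$.*
2. *$K_1\nu=0$ on $\{\Sigma=iT\}$ for every integer $i\ge0$.*
3. *$K_a\nu\ne0$ on $\{\Sigma=iT\}$ for some integer $i\ge0$.*

*One can take $A=7/5$ if*

$$\sum_{j\ne0}G(jT)\le\tfrac27G(0).\tag{9}$$

*Proof.* **Step 1: factorization.** Near the unit circle, write $\log\sigma=\sum_n\ell_nw^n$, with real $\ell_n$. Set

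$$\sigma_+=\exp\sum_{n\ge1}\ell_nw^n,\qquad\sigma_-=\exp\sum_{n\le0}\ell_nw^n.$$

The factor $\sigma_+$ is analytic and nonzero on a neighborhood of $\{|w|\le1\}$. The same holds for $\sigma_-$ on a neighborhood of $\{|w|\ge1\}$, including infinity. The identity $\sigma=\sigma_+\sigma_-$ continues $\sigma_+$ analytically to $|w|<e^T$ and $\sigma_-$ to $|w|>e^{-T}$. With $w_0=-e^{-\lambda T}$, it gives $\sigma_-(w_0)=0$.

Define

$$Q(w)=\sum_{j\ge0}c_jw^j=\frac1{\sigma_+(w)(1-w/w_0)},\qquad|w|<e^{-\lambda T}.$$

Write $1/\sigma_+=\sum_{n\ge0}g_nw^n$. Then $g_0=1$, $\sum_n|g_n|\le A:=\exp\sum_{n\ge1}|\ell_n|$, and

$$c_jw_0^j=\sum_{n\le j}g_nw_0^n\longrightarrow1/\sigma_+(w_0)\ne0.$$

This proves property 1. Under (9), expanding $\log(\sigma/G(0))$ in powers of $\sigma/G(0)-1$ gives $\sum_{n\ge1}|\ell_n|\le-\log(1-2/7)$. Thus $A\le7/5$.

**Step 2: cancellation at bandwidth $\gamma$.** By (7), the value of $K_1\nu$ on $\{\Sigma=iT\}$ is the coefficient of $w^i$ in the Laurent series of $\sigma Q$ on $e^{-T}<|w|<e^{-\lambda T}$. But

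$$\sigma Q=\frac{\sigma_-}{1-w/w_0}$$

is analytic on $|w|>e^{-T}$ and vanishes at infinity. It therefore has only negative powers, which proves property 2.

**Step 3: no cancellation at bandwidth $\kappa\gamma$.** Let $\tilde\sigma(w)=\sum_jG(ajT)w^j$ on $e^{-aT}<|w|<e^{aT}$. If property 3 failed, the Laurent series of $\tilde\sigma Q$ on $e^{-aT}<|w|<e^{-\lambda T}$ would have only negative powers. It would then extend analytically to $|w|>e^{-aT}$.

Multiplying by $\sigma_+(w)(1-w/w_0)$ would continue $\tilde\sigma$ analytically to $e^{-aT}<|w|<e^T$. However, $\tilde\sigma(w)\to\infty$ as $w\uparrow e^{aT}$, because $\sum_{j\ge0}P(ajT)$ diverges. Since $a<1$, this is a contradiction. $\blacksquare$

### D.4 Locating a Zero

**Lemma 5.**

*(a) If $d=2$ and $T>2$, then $\sigma(-e^{-\lambda T})=0$ for some $0<\lambda<1-\ln(T-1)/T$.*

*(b) For every $d\ge2$, there are $T>0$ and $0<\lambda<1/\underline\kappa_d$ with $\sigma(-e^{-\lambda T})=0$.*

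*Proof.* Since $\sigma(-1)>0$, it suffices to find a suitable $u\in(0,1)$ with $\sigma(-e^{-uT})<0$.

**(a)** Summing the series for $G(t)=(1+|t|)e^{-|t|}$ gives

$$\sigma(-e^{-uT})=1-\psi(e^{-(1-u)T})-\psi(e^{-(1+u)T}),\qquad\psi(q)=\frac q{1+q}+\frac{Tq}{(1+q)^2}.$$

We have $\psi(1/(T-1))=1$ and $\psi>0$. Hence the value at $u=1-\ln(T-1)/T$ is negative.

**(b)** For $d=2$, apply (a) with $T=5$, noting that $1-(\ln4)/5<0.723<1/1.38$.

For $d\ge3$, put

$$\theta=(1+2\cdot5^{-d})\frac\pi{2d},\qquad u=\sin\theta,\qquad T=\frac\pi{\cos\theta}.$$

Concavity of the sine gives $u\le1/\underline\kappa_d$. By (8), the value $\sigma(-e^{-uT})$ is a positive multiple of

$$W=(2\cos\theta)^d\operatorname{Re}\sum_{n=1,3,5,\dots}\big(1+(n\cos\theta+i\sin\theta)^2\big)^{-d}.$$

For $n=1$, the expression raised to the power $-d$ equals $2e^{i\theta}\cos\theta$. For general $n$, its real part is $(1+n^2)\cos^2\theta$. Therefore

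$$W\le\cos d\theta+\frac{5^{-d}}{\cos^d\theta}\sum_{n=3,5,\dots}\Big(\frac{10}{1+n^2}\Big)^d.$$

We bound the three quantities on the right.

- We have $\cos d\theta=-\sin(\pi5^{-d})\le-3.1\cdot5^{-d}$.
- The sum is at most its value for $d=2$, which is at most $1+(10/26)^2+(1/5)^2+50\int_7^\infty x^{-4}dx<1.25$.
- Since $d\theta\le0.54\pi$, concavity of $\log\cos$ gives $\cos^d\theta\ge\cos^2(0.27\pi)>0.43$.

Thus $W\le5^{-d}(-3.1+1.25/0.43)<0$. $\blacksquare$

## Appendix E: Proofs of the Lower Bounds

### E.1 Lower Bound in Theorem 1

Take $\nu=\eta_0-\eta_T$ and $\mu=2(\eta_0+\eta_T)$, which are admissible with $p=1/2$. The standard reduction formula for $\int(1+\xi^2)^{-d}d\xi$ gives $\int\xi^2\widehat G=(2d-3)^{-1}\int\widehat G$. Hence

$$0\le G(0)-G(T)=\frac1{2\pi}\int(1-\cos T\xi)\,\widehat G(\xi)\,d\xi\le\frac{T^2G(0)}{2(2d-3)}.$$

On both hyperplanes, $|K_1\nu|=G(0)-G(T)$ and $K_1\mu\ge2G(0)$. So Lemma 3 applies with $T=2\sqrt{(2d-3)\epsilon}$. It gives

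$$\Omega_d(\kappa,\epsilon)\ge\frac{1-e^{-aT}}{2(1+e^{-aT})}=\frac12\tanh\frac{\sqrt{(2d-3)\epsilon}}\kappa.\qquad\blacksquare$$

### E.2 Proof of Theorem 2

Take $T$ and $\lambda<1/\underline\kappa_d<a$ from Lemma 5(b), and take $\nu$ from Lemma 4. Properties 2 and 3 provide a point $z$ with $K_1\nu(z)=0$ and $K_a\nu(z)\ne0$.

Put $\mu=2|\nu|+\delta_z$. This pair is admissible with $p=1/2$, and $K_1\nu=0$ on $\operatorname{supp}\mu$. Also, $\mu(D_R)=O(e^{bR})$ for every $b>\lambda$. The nonzero $|c_j|$ are bounded below, so the last hypothesis of Lemma 2 holds.

Choose $\lambda<b<b'<a$ with $\kappa(b'-b)>1-\kappa/\underline\kappa_d$. Apply Lemma 2 with $\epsilon=0$ and $R=\kappa\ln(1/\alpha)$. For small $\alpha$, the kernel mass is at least $\alpha$, and

$$\mathrm{MLCE}_\gamma=O(\alpha^{\kappa(b'-b)})\le\alpha^{1-\kappa/\underline\kappa_d},\qquad\mathrm{MLCE}_{\kappa\gamma}\ge\frac{|K_a\nu(z)|}{2K_a\mu(z)}=:c.\qquad\blacksquare$$

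### E.3 Proof of Theorem 3

**Step 1: a common estimate.** Suppose that $T$ satisfies (9) and that $\sigma(-e^{-\lambda T})=0$ with $0<\lambda<a$. We claim that

$$\Omega_d(\kappa,\epsilon)\ge1-5q,\qquad q:=e^{-(a-\lambda)T/2}.\tag{10}$$

We may assume $q<1/5$. The coefficients from Lemma 4 satisfy

$$\sum_{j\ge1}|c_j|e^{-aTj}\le\frac75\cdot\frac{q^2}{1-q^2}\le2q^2.$$

Set $p=1-q$, $m_0=1/p$, and $m_j=|c_j|/q$ for $j\ge1$. The resulting pair is admissible, and $K_1\nu=0$ on its support. Lemma 3 gives

$$\Omega_d(\kappa,\epsilon)\ge\frac{1-2q^2}{1/p+2q}\ge\frac{1-2q^2}{1+4q}\ge1-5q.$$

**Step 2: part (a).** It suffices to treat $d=2$ and $\kappa-1<1/81$. Take $T=1/(1-a)>81$. Then (9) holds, since $G(t)=(1+|t|)e^{-|t|}$. Lemma 5(a) provides a zero with

$$(a-\lambda)T>\ln(T-1)-1>0.$$

Because $T-1=1/(\kappa-1)$, we get $q<\sqrt{e(\kappa-1)}$. Now apply (10) and $5\sqrt e<9$.

**Step 3: part (b).** We use the fact that a log-concave density on $\mathbb R$ with mean zero and variance one is at least $1/8$ at zero (Lovász and Vempala, 2007, Lemma 5.5).

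For $0\le u\le1/2$, let $F_u$ be the probability density proportional to $G(t)e^{ut}$. It is the density of a sum of $d$ independent differences of exponential variables with rates $1-u$ and $1+u$. It is therefore log-concave, has mean $t_u=2du/(1-u^2)$, and has variance at most $s^2:=5d$. In particular, $F_u(t_u)\ge1/(8s)$.

We must have $F_u(t_u\pm16s)\le F_u(t_u)/2$. Otherwise $F_u$ would exceed $1/(16s)$ on an interval of length $16s$. By log-concavity,

$$F_u(t_u+t)\le2^{-|t|/(16s)}F_u(t_u)\qquad(|t|\ge16s).$$

Consequently, whenever $T\ge48s$,

$$\sum_{j\ne0}F_u(t_u+jT)\le\tfrac27F_u(t_u).\tag{11}$$

Take $C_0=5\cdot48^2$ and $T=t_{a/2}$. Then $T\ge da\ge48s$. With $u=0$, inequality (11) is (9). With $u=a/2$, it shows that the negative term $j=1$ dominates the series

$$\sigma(-e^{-aT/2})=\sum_j(-1)^jG(jT)e^{ajT/2}.$$

This value is therefore negative, so there is a zero with $0<\lambda<a/2$. Hence $q\le e^{-aT/4}\le e^{-d/(4\kappa^2)}$, and (10) completes the proof. $\blacksquare$
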